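\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EG}{\mathbf E_\Gamma}
\newcommand{\PG}{\mathbf P_\Gamma}
\newcommand{\la}{\tilde\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mu^{\mathrm{reg}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}

\title[A cube-root threshold for REM universality]
{A cube-root threshold for REM universality of linear random energy
under random transfer-matrix thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Concetti and Franchini proved that the Hamiltonian
$H_n(h,\sigma)=\sum_{i=1}^n h_i(\sigma_i-m)$ has the extremal statistics of the
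Random Energy Model (REM) once its configurations are thinned independently. We
ask how much of this independence is needed. We thin by a product of independent
sparse random $W\times W$ matrices, which retains each configuration equally
often on average and becomes independent as $W\to\infty$. The fields are i.i.d.\
and integrable, with no atom at zero and a density component bounded below on
some interval. If $\log W\ge n^{1/3}(\log n)^9$, the levels converge, after an
$h$-dependent centering, to a Poisson process with exponential intensity, and
the low-temperature Gibbs weights converge to a Poisson--Dirichlet law. If
$(\log n)^{10}\le\log W=o(n^{1/3})$, both conclusions fail: no centering works,
and the largest Gibbs weight vanishes at every positive temperature. The
limiting free energy is the same in the two regimes.
\end{abstract}
\maketitle

\section*{Introduction}

A disordered Hamiltonian obeys REM universality when its suitably centered levels
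behave asymptotically like the independent levels of Derrida's model
\cite{Derrida}. This was first proved in exponentially small energy windows
\cite{BCMN,BK}. Ben Arous, Gayrard, and Kuptsov \cite{BGK} obtained it for the
extremes of a random sample of configurations, of size $e^{o(\sqrt n)}$ in the
linear case. Concetti and Franchini \cite{CF1,CF2} reached samples of exponential
size by letting the centering depend on the field. They also identified the Gibbs
weights and the free energy.

In \cite{BGK,CF1,CF2} the sample is chosen by $2^n$ independent decisions. In the
present work we replace these by nearest-neighbour constraints on an auxiliary
variable with $W$ values. We show that the results of \cite{CF2} extend down to
$\log W=n^{1/3+o(1)}$, and that the exponent $1/3$ cannot be lowered in this
family.

Fix $m\in(-1,1)$ and $\rho\in(0,1)$. For $\sigma\in\{-1,1\}^n$ and $s=\pm1$, set
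\[
H_n(h,\sigma):=\sum_{i=1}^n h_i(\sigma_i-m),\qquad p(s):=\frac{1+ms}2,\qquad
c:=\rho\log\frac2{1+|m|},\qquad q(s):=e^cp(s)<1 .
\]
Throughout, the $h_i$ are i.i.d.\ and satisfy
\begin{equation}\label{eq:ass}
\E|h_1|<\infty,\qquad \mathbb P(h_1=0)=0,\qquad
\mathbb P(h_1\in dx)\ge p_0\,dx\ \text{ on }[a_1,a_2],
\end{equation}
for some $p_0>0$ and $a_1<a_2$. This is implied by Assumption~1.1 of \cite{CF1}.
Put $g(x):=\log\sum_sp(s)e^{x(s-m)}$ and $G(\beta):=\E g(\beta h_1)$. On
$(0,\infty)$ the function $\beta G'(\beta)-G(\beta)$ increases from $0$ to
$-\E\log p(\sign h_1)>c$. We may therefore define $\la>0$, $\tilde a$ and
$\mathcal D_{\la}$ by
\[
\la G'(\la)-G(\la)=c,\qquad \tilde a:=G'(\la),\qquad
\mathcal D_{\la}(dx):=e^{-\la x}dx .
\]

In \cite{CF2}, each $\sigma$ is kept independently with probability
$Q(\sigma):=\prod_iq(\sigma_i)$. Since $Q$ is a product, the same mean can be
produced one site at a time. Let $\mathsf T_i(s)$, for $1\le i\le n$ and $s=\pm1$,
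be $W\times W$ matrices whose entries are Poisson with mean $q(s)/W$, independent
of each other and of $h$. We keep $\sigma$ with multiplicity
\[
\Tr\bigl[\mathsf T_1(\sigma_1)\cdots\mathsf T_n(\sigma_n)\bigr].
\]
This has mean $Q(\sigma)$ for every $W$, so $e^{nc}$ levels are kept on average.
As $W\to\infty$ at fixed $n$, the multiplicities become independent Poisson
variables, which is the Poisson form of the thinning of \cite{CF2}.

Equivalently, let $\Gamma$ be the graph with $n$ layers of $W$ vertices, arranged
in a ring, that has $\mathsf T_i(s)_{xy}$ edges labelled $s$ from vertex $x$ of
layer $i-1$ to vertex $y$ of layer $i$. A \emph{cycle} $\pi$ is a closed path
going once around the ring, and $H_n(\pi)$ is the energy of its label. The trace
counts the cycles labelled $\sigma$. For a centering $A_n$ and $\beta>0$, define
\[
\mathbf H_n:=\sum_\pi\delta_{H_n(\pi)-A_n},\qquad
Z_n(\beta):=\sum_\pi e^{\beta H_n(\pi)},\qquad
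G_n(\pi):=\frac{e^{\beta H_n(\pi)}}{Z_n(\beta)} .
\]
Point processes carry the vague topology of $(-\infty,+\infty]$, so that
convergence includes the highest level. We let $W$ depend on $n$ and write
$L:=\log W$.

\begin{theorem}\label{thm:above}
Assume \eqref{eq:ass} and $L\ge n^{1/3}(\log n)^9$. There is an $h$-measurable
centering $A_n(h)$, depending on $W$, such that for almost every $h$ the process
$\mathbf H_n$ converges in distribution to the Poisson process of intensity
$\mathcal D_{\la}$. For $\beta>\la$, the ranked Gibbs weights converge in
distribution, in $\ell^1$, to $\mathrm{PD}(\la/\beta,0)$.
\end{theorem}

\begin{theorem}\label{thm:below}
Assume \eqref{eq:ass} and $(\log n)^{10}\le L=o(n^{1/3})$. For every $\beta>0$,
$\max_\pi G_n(\pi)\to0$ in probability. No centering, even one depending on
$\Gamma$, makes $\mathbf H_n$ converge along a subsequence to a point process that
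almost surely has a finite largest point.
\end{theorem}

\begin{theorem}\label{thm:free}
Assume \eqref{eq:ass} and $L\ge(\log n)^{10}$. Then $n^{-1}\log Z_n(\beta)$
converges in probability to $c+G(\beta)$ for $0<\beta\le\la$, and to
$\beta\tilde a$ for $\beta\ge\la$.
\end{theorem}

Thus the freezing transition of \cite{CF2} persists in a wide range where the
Poisson--Dirichlet weights of one-step replica symmetry breaking ($1$RSB) are
lost. Theorem~\ref{thm:above} also gives a system with exponentially many levels
and REM extremes whose partition function and ground state can be computed in
$O(nW^3)=\exp(n^{1/3+o(1)})$ arithmetic operations.

Layered random graphs of this kind appear in trellis coding \cite{VO} and in
mean-field directed polymers \cite{CD}. The parameter $L$ plays the role of the
interaction range in the one-dimensional REM of \cite{FPR}. For fronts of $W$
particles, Brunet and Derrida \cite{BD} predicted a velocity shift of order
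$L^{-2}$, proved for branching with selection in \cite{BG}. The time scale $L^3$
was predicted by Brunet, Derrida, Mueller, and Munier \cite{BDMM}, and was
established for branching Brownian motion with absorption or selection in
\cite{BBS,Maillard}. Our threshold $n\approx L^3$ is this scale, and we take from
these works the idea of confining paths between moving barriers. Heuristically,
confinement to a strip of width $L$ costs $n/L^2$, so a bounded displacement of
the barriers matters only when $n/L^3$ is not small.

Here all paths see the same field, so the barriers are effectively random, as in
\cite{MM}, and we have no formula for the confinement probability. Instead we
compare sets of configurations by exchanging spins between sites with almost equal
fields. Above the threshold, these exchanges narrow the strip at negligible cost.
Below it, they give an isoperimetric inequality that rules out an isolated ground
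state.

\section*{Cycles and the tilted walk}

In this section we collect the tools used on both sides of the threshold. We write
\[
\ell:=\log n,\qquad \kappa:=\ell^5,\qquad K:=\ell^6 ,
\]
and always take $n$ large. The positive constants $C,\eta$ do not depend on $n$ and
may change from line to line. After shrinking $[a_1,a_2]$ and, if needed, changing
the signs of $h,\sigma,m$, we may assume $a_1>0$. An \emph{arc} is a set of
cyclically consecutive sites with a specified first site. An \emph{interval} is an
arc $(s,t]$ with $0\le s\le t\le n$. For a word $u$ on a set of sites,
$q(u):=\prod_iq(u_i)$.

\emph{Counting paths.} The mean number of paths of $\Gamma$ over an arc with label
$u$ is $Wq(u)$. It is $q(u)/W$ if both end vertices are prescribed. Let
$\pi_\sigma$ be a cycle of $n$ new edges, labelled $\sigma$, through uniformly
chosen vertices. Mecke's formula \cite[Chapter~4]{LP}, applied in each layer, states
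that for $\Phi\ge0$
\begin{equation}\label{eq:mecke}
\EG\sum_\pi\Phi(\pi,\Gamma)=\sum_\sigma Q(\sigma)\,\EG\Phi(\pi_\sigma,\Gamma+\pi_\sigma),
\end{equation}
where $\EG$ also averages over the vertices of $\pi_\sigma$. For a nonempty set $U$
of sites, let $r(U)$ be the number of maximal arcs of $U^c$. At most $n^{2r}$ sets
have $r(U)=r$. If $\tau_U=\sigma_U$, the mean number of cycles of
$\Gamma+\pi_\sigma$ that have label $\tau$ and use new edges exactly over $U$ is
\begin{equation}\label{eq:share}
W^{-r(U)}q(\tau_{U^c}).
\end{equation}

In particular, a second cycle carries the label $\sigma$ with probability at most
$Q(\sigma)+\sum_{r\ge1}(n^2/W)^r=o(1)$. This event increases with $\Gamma$, while
the Gibbs weight of $\pi_\sigma$ decreases. By Harris' inequality and
\eqref{eq:mecke}, repeated configurations have expected Gibbs mass $o(1)$. Our
statements on Gibbs weights are therefore unchanged if each retained configuration
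is counted once.

\emph{The walk.} Define the product measure $\nu$ and the steps $\xi_i$ by
\[
\nu_i(s):=p(s)e^{\la h_i(s-m)-g(\la h_i)},\qquad
\xi_i:=\log\frac{\nu_i(\sigma_i)}{q(\sigma_i)} .
\]
Put $S_U:=\sum_{i\in U}\xi_i$, $S_t:=S_{(0,t]}$ and
$M_n(\beta):=\sum_ig(\beta h_i)$. Then
\begin{equation}\label{eq:tilt}
q(\sigma_U)=\nu(\sigma_U)e^{-S_U},\qquad S_n=\la H_n-M_n(\la)-nc .
\end{equation}
Since $\xi_i\le C$ and $\E_\nu e^{-\xi_i}=e^c$, we have $\E_\nu e^{|\xi_i|}\le C$
for every value of $h_i$. The means $\bar\xi_i:=\E_\nu\xi_i$ are bounded and i.i.d.,
and they are centered by the choice of $\la$. Let $R_J:=\ell\sqrt{|J|}$. By
Hoeffding's inequality and Borel--Cantelli, almost surely for large $n$, every
interval $J$ with $|J|\ge\ell^2$ contains at least $\eta|J|$ fields in $[a_1,a_2]$,
and every interval satisfies $|\sum_J\bar\xi_i|\le R_J$.

\emph{Pairs.} Take an integer $b\ge\ell^2$ and two disjoint sets, each of between
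$b/3$ and $2b$ sites. Cut $[a_1,a_2]$ into $b$ equal bins. For each bin containing a
field from both sets, pair the first such site of one set with the first of the
other. We call these pairs a \emph{family}. Their number has mean at least
$2\eta b$ and changes by at most one when a field is changed. By the
bounded-differences inequality, almost surely for large $n$, each of the $O(n)$
families used below has at least $\eta b$ pairs. From now on we fix $h$ with all
these properties, and with empirical distribution converging to the law of $h_1$.

A pair is \emph{discordant} if its spins differ. Under $\nu$ the pairs are
discordant independently, with probability bounded below. So there is $\eta_0>0$,
independent of $b$, such that a family has at least $\eta_0b$ discordant pairs
outside an event of $\nu$-probability $e^{-\eta b}$. We then call it \emph{rich}. A
\emph{swap} exchanges the two spins of a pair. It preserves $Q$ and richness, and
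changes $S_n$ by $O(1/b)$. A \emph{class} is an equivalence class of configurations
under swaps.

\emph{Steering.} Let $J$ be an interval with $|J|\ge\ell^5$, and let $I\subset\R$ be
a closed interval of length at least $\eta\ell R_J$. Let $y,y'\in I$ satisfy
$|y-y'|\le C\ell R_J$. We claim that the walk with steps $(\xi_i)_{i\in J}$, started
at $y$, satisfies
\begin{equation}\label{eq:steer}
\nu\bigl(\text{the walk stays within $\kappa$ of $I$ and ends within $\kappa$ of $y'$}\bigr)
\ge e^{-O(\ell^4)} .
\end{equation}

First take an interval $P$ with $|P|\ge\ell^4$ and a displacement $d=o(|P|)$. Tilt
each step in $P$ by $e^{\theta\xi_i}$. For $|\theta|\le1/4$ the tilted variances are
bounded above, and they are bounded below when $h_i\in[a_1,a_2]$. Hence some
$\theta=O(|d|/|P|)$ shifts the mean of $S_P$ by exactly $d$, and it shifts all the
steps in the same direction. By Kolmogorov's inequality, with tilted probability at
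least $1/2$ all partial sums are within $R_P$ of their tilted means. They are then
within $2R_P$ of the segment from $0$ to $d$, and $|S_P-d|\le2R_P$. By Jensen's
inequality, the density of $\nu$ with respect to the tilted law is at least
$\exp(-\theta\sum_P(\xi_i-\bar\xi_i))$. So this event has $\nu$-probability at least
\begin{equation}\label{eq:piece}
\tfrac12e^{-|\theta|(|d|+R_P)}\ge e^{-C(d^2/|P|+\ell^2)} .
\end{equation}

Now cut $J$ into $O(\ell)$ pieces, with lengths doubling from $\lceil\ell^4\rceil$
at both ends, around a central piece of length at least $|J|/2$ and comparable to
its neighbours. To each endpoint of a piece attach a target, as follows. Let $R$ be
the largest $R_P$ among the adjacent pieces. Among the points at distance at least
$4R$ from $\R\setminus I$, take the one nearest to $y$ before the central piece, and
the one nearest to $y'$ after it. Start at the first target, and in each piece apply
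\eqref{eq:piece}, aiming from the current position at the next target. The walk stays
in $I$. The displacement is $O(\ell R_P)$ in the central piece and $O(R_P)$ in the
others, so the total probability is at least $e^{-O(\ell^4)}$. The first and last
targets are within $O(\ell^3)$ of $y$ and $y'$, which proves \eqref{eq:steer}.

\section*{The confined kernel}

In this section $L\ge n^{1/3}\ell^9$. We construct the centering and compute the
intensity of the configurations whose walk stays in a strip of width about $L$. Set
\[
b:=\lceil n^{2/3}\ell^8\rceil,\qquad \Delta:=n^{1/3}\ell^8\le L/\ell .
\]
Cut $(0,n]$ into \emph{blocks} with lengths in $[b,2b]$. Family $j$ pairs the second
half of block $j-1$ with the first half of block $j+1$, cyclically. Write $\osc$ for
maximum minus minimum. A block is \emph{regular} if $\osc S\le\Delta$ on it and if,
over the paired sites of each of its halves, both $\sum\xi_i$ and the number of plus
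spins are within $\Delta$ of their $\nu$-means. These events are independent. By the
maximal form of Bernstein's inequality, each fails with probability at most
$e^{-\eta\ell^8}$. A configuration is regular if all its blocks are.

\emph{The moving barrier.} We construct a nondecreasing $h$-measurable function $f$
on $\{0,\dots,n\}$, with $f(0)=0$ and $f(n)\le n^{1/3}$, that increases by at most
$\kappa$ over each block. With $Y_t:=S_t+f(t)$, it will satisfy
\begin{align}
\nu\bigl(\osc_{[s,t]}Y\le L+3K\bigr)&\le2e^{\kappa-f(t)+f(s)}
\qquad(0\le s\le t\le n),\label{eq:upper}\\
\nu\bigl(\osc Y\le L+3K,\ \text{not regular}\bigr)&\le e^{-f(n)-\ell^7},\label{eq:irreg}\\
\nu\bigl(\osc Y\le L+4K,\ \text{regular},\ |Y_n|\le2\kappa\bigr)&\ge e^{-f(n)} .\label{eq:lower}
\end{align}
Let $N:=L^2/\ell^4$. If $N>n/10$, take $f=0$. The first two bounds are then
immediate, and the third follows from \eqref{eq:steer} with $y=y'=0$, apart from a
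factor $e^{-O(\ell^4)}$. We absorb this factor by resetting $f(n):=\kappa$, which
preserves the other requirements.

Otherwise, choose block boundaries $0=t_0<\dots<t_k=n$ with spacings in $[N,3N]$. We
take $f=f_j$ on $[t_j,t_{j+1})$ and $f(n)=f_k$. For $j\ge i+3$, let $z_{ij}$ be the
probability that $\osc Y\le L+3K$ on $[t_{i+1},t_{j-1}]$ and that all blocks there
are regular. For $j=i+1,i+2$, let $z_{ij}:=1$. Since $z_{ij}$ involves only
$f_0,\dots,f_{j-1}$, we can define recursively
\[
f_0:=0,\qquad f_j:=\kappa+\min_{i<j}\,(f_i-\log z_{ij}).
\]
The choice $i=j-1$ gives $f_j\le f_{j-1}+\kappa$, and the monotonicity of $z_{ij}$ in
$j$ gives $f_j\ge f_{j-1}$. In particular $f(n)\le\kappa n/N\le n^{1/3}$.

By construction $z_{ij}\le e^{\kappa-f_j+f_i}$. Hence the event in \eqref{eq:upper},
with all blocks inside $(s,t]$ regular, has probability at most
$e^{\kappa-f(t)+f(s)}$. If exactly $r$ of these blocks are irregular, we apply this
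bound to the $r+1$ remaining intervals and obtain
\[
e^{\kappa-f(t)+f(s)}\bigl(ne^{2\kappa-\eta\ell^8}\bigr)^r .
\]
Summing over $r\ge0$ gives \eqref{eq:upper}, and summing over $r\ge1$ gives
\eqref{eq:irreg}.

For \eqref{eq:lower}, follow the minimizers back from $k$. This cuts $[0,n]$ into
segments $[t_i,t_j]$ with $z_{ij}e^{-\kappa}=e^{-f_j+f_i}$. Let $I:=[0,L+3K+1]$, and
translate $Y$ to start at the midpoint of $I$. Consider a segment with $j\ge i+3$. By
the pigeonhole principle, there is an integer $y\in I$ such that, with probability at
least $z_{ij}/(2L)$, the process $y+Y_t-Y_{t_{i+1}}$ stays in $I$ on
$[t_{i+1},t_{j-1}]$ and the blocks there are regular. Use \eqref{eq:steer} on
$(t_i,t_{i+1}]$ to aim at $y$. Use it again on $(t_{j-1},t_j]$, with $I$ enlarged by
$2\kappa$, to return to the midpoint. In a segment with $j\le i+2$, aim at the
midpoint at each step.

Counting the jumps of $f$, each target is reached within $2\kappa$, and the process
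stays within $4\kappa$ of $I$. Requiring regular blocks during a steering step removes
probability at most $ne^{-\eta\ell^8}$, which is negligible in \eqref{eq:steer}. So
each segment succeeds, given the earlier ones, with probability at least
$z_{ij}e^{-O(\ell^4)}\ge z_{ij}e^{-\kappa}$. The product of these bounds is
$e^{-f(n)}$, which proves \eqref{eq:lower}.

\emph{Narrowing the strip.} Define the measures
\[
\mu_a(B):=e^{f(n)}\nu(\osc Y\le L+aK,\ Y_n\in B),
\]
and let $\reg$ be $\mu_4$ restricted to regular configurations. Write $B^\eps$ for the
$\eps$-neighbourhood of $B$. Write $\alpha\lesssim\alpha'$ when
$\alpha\le(1+o(1))\alpha'+O(e^{-\ell^7})$, uniformly in $B$. The main estimate is that,
for fixed $\eps>0$ and intervals $B\subset[-\Delta,\Delta]$,
\begin{equation}\label{eq:contract}
\reg(B)\lesssim\mu_{-3}(B^\eps).
\end{equation}

Let $\mathcal A$ be the set of regular configurations with $\osc Y\le L+4K$,
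$|Y_n|\le\Delta$, and all families rich. The last condition discards $\reg$-mass at
most $ne^{f(n)-\eta b}$. Two elements of $\mathcal A$ in the same class have walks
within $O(\Delta)$ of each other. Indeed, at a block boundary $t$, each family contained
in $(0,t]$ contributes $O(1)$ to the difference, and $n/b\le\Delta$. At most four
families are partly contained in $(0,t]$, and each contributes at most $2\Delta$ by
regularity. Inside a block the difference changes by at most $2\Delta$.

In each class meeting $\mathcal A$, fix one reference element of $\mathcal A$. Call a
block \emph{high} if the reference walk exceeds its minimum by $2L/3$ somewhere on that
block. The set of high blocks depends only on the class. Given $\sigma\in\mathcal A$,
for each high block $j$ choose uniformly $K':=\lceil4K/(\la a_1)\rceil$ pairs of family
$j$ with spins $(+,-)$, the first spin being the one in block $j-1$, and swap them. Call
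the result $\sigma'$.

Up to a common additive constant and an error $O(1/b)$, each swap lowers the walk by
$2\la h_i\ge2\la a_1$ between its two sites and leaves it unchanged elsewhere. The errors
add up to $O(Kn/b^2)=o(1)$. Thus the walk is lowered by at least $8K$ on high blocks. On
the other blocks it was at most $2L/3+O(\Delta)$ above its minimum. Every lowered point
was at least $2L/3-O(\Delta)$ above the minimum and is lowered by only $O(K)$; here
$|Y_n|\le\Delta$ handles the families that wrap around the ring. Consequently
\[
\osc Y(\sigma')\le L-3K,\qquad Y_n(\sigma')=Y_n(\sigma)+o(1),\qquad
\nu(\sigma')=(1+o(1))\nu(\sigma),
\]
the last relation by \eqref{eq:tilt}.

It remains to count preimages. Suppose family $j$ has $u_j$ pairs $(+,-)$ and $d_j$ pairs
$(-,+)$ in $\sigma$. Richness gives $u_j+d_j\ge\eta_0b$. The difference $u_j-d_j$ is the
difference between the numbers of plus spins on the two sides of the family. It is
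$O(\Delta)$ by regularity, since the two means differ by $O(1)$. In particular the
required swaps exist. All preimages of a given $\sigma'$ have the same high blocks and the
same $u_j,d_j$. Hence the transition probabilities from $\mathcal A$ to $\sigma'$ sum to at
most
\[
\prod_{j\text{ high}}\binom{d_j+K'}{K'}\Big/\binom{u_j}{K'}
\le\exp\Bigl(C\,\frac nb\,\frac{K\Delta}b\Bigr)\le e^{C/\ell^2}.
\]
This proves \eqref{eq:contract}.

\emph{Shifting the endpoint.} Fix $a\in[a_1,a_2]$, $s=\pm1$ and $\eps>0$, and let
$\mathcal I:=\{i:2\la|h_i-a|<\eps\}$. Let $\sigma^i$ be $\sigma$ with spin $i$ flipped. For
every $\Phi\ge0$,
\[
\E_\nu\sum_{i\in\mathcal I,\ \sigma_i=-s}\nu_i(s)\,\Phi(\sigma^i)
=\E_\nu\Bigl[\Phi(\sigma)\sum_{i\in\mathcal I,\ \sigma_i=s}\nu_i(-s)\Bigr].
\]
On each side the weights sum on average to $\sum_{\mathcal I}\nu_i(1)\nu_i(-1)\ge\eta n$.
Each sum is within $n^{3/4}$ of this mean outside probability $e^{-\eta\sqrt n}$. A flip
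changes $\osc Y$ by $O(1)$, and changes $Y_n$ by $2\la as$ up to $\eps$. Taking for $\Phi$ an
indicator, we get
\[
\mu_{-3}(B)\lesssim\mu_{-2}(B^\eps+2\la as).
\]
By \eqref{eq:irreg}, $\mu_{-2}\le\mu_3\lesssim\reg$, so this step and \eqref{eq:contract} can be
iterated. Every real number is a finite sum of numbers $2\la as$. Therefore, for fixed
$x\in\R$ and $\eps>0$, and intervals $B\subset[-\Delta/2,\Delta/2]$,
\begin{equation}\label{eq:shift}
\mu_3(B)\lesssim\mu_{-2}(B^\eps+x).
\end{equation}

\emph{The centering.} Put
\[
\psi(y):=\int e^{-|y'-y|}\mu_{-2}(dy')=\int_0^\infty e^{-r}\mu_{-2}([y-r,y+r])\,dr .
\]
The function $\log\psi$ is $1$-Lipschitz. By \eqref{eq:upper}, \eqref{eq:lower} and
\eqref{eq:contract}, we have $e^{-3\kappa-|y|}\le\psi(y)\le2e^\kappa$. For $|y|\le2K$, both the
additive error in \eqref{eq:shift} and the range $r>\Delta/4$ are thus negligible relative to
$\psi(y)$. Applying \eqref{eq:shift} with $\pm x$ and letting $\eps\to0$, we find, for each
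fixed $x$,
\begin{equation}\label{eq:flat}
\sup_{|y|\le K}\bigl|\psi(y+x)/\psi(y)-1\bigr|\to0 .
\end{equation}
In particular $|\log\psi(y)-\log\psi(y')|\le1+o(1)|y-y'|$ on $[-K,K]$. By the intermediate value
theorem, the equation $\psi(y)=2e^y/\la$ has a solution in $[-4\kappa,4\kappa]$. Let $y_n$ be the
smallest one, and set
\[
A_n(h):=\frac{M_n(\la)+nc-f(n)+y_n}{\la},\qquad X_n:=H_n-A_n=\frac{Y_n-y_n}{\la}.
\]
We put $A_n:=0$ where this is undefined. Since $(1-\partial^2)e^{-|y|}=2\delta_0$, every smooth
compactly supported $\phi$ satisfies, by \eqref{eq:flat},
\begin{equation}\label{eq:leb}
e^{-y_n}\int\phi(y-y_n)\,\mu_{-2}(dy)
=\frac1{\la}\int(\phi-\phi'')(y)\frac{\psi(y_n+y)}{\psi(y_n)}\,dy
\longrightarrow\frac1{\la}\int\phi .
\end{equation}

For an arc $J$, let $Y_J$ be the sum of the increments of $Y$ over $J$. Call $\sigma$ \emph{tame}
if $Y_J\le L+K$ for every arc, and \emph{narrow} if $\osc Y\le L-2K$. Let $\mathbf K_n(B)$ and
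$\mathbf K_n^\circ(B)$ be the $Q$-masses of the tame and of the narrow configurations with
$X_n\in B$. If $|Y_n|\le K$, passing to complementary arcs shows that narrow implies tame, and
that tame implies $\osc Y\le L+2K$. Since $Q=\nu\,e^{f(n)-Y_n}$, the limit \eqref{eq:leb} and
\eqref{eq:shift} with $x=0$ give
\begin{equation}\label{eq:kernel}
\mathbf K_n^\circ\to\mathcal D_{\la}\quad\text{and}\quad\mathbf K_n\to\mathcal D_{\la}
\qquad\text{vaguely on }\R .
\end{equation}

We also need a tail bound: for each $\eps>0$ and all large $n$,
\begin{equation}\label{eq:tails}
\mathbf K_n([x,x+1])\le Ce^{-\la x+\eps|x|}\qquad\text{for all }x\in\R .
\end{equation}
It suffices to bound $w(y):=e^{f(n)}\nu(\text{tame},\,Y_n\in[y,y+1])$ by $Ce^{y_n+\eps|y-y_n|}$.
For $|y|\le K-1$, \eqref{eq:shift} gives $w(y)\le C\psi(y)$, and we use \eqref{eq:flat}. For
$y>K-1$, tameness gives $\osc Y\le L+K$, so $w(y)\le2e^\kappa$. This suffices because
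$\kappa=o(K)$.

For $y<1-K$, extend $Y$ to all integers by $Y_{t+n}=Y_t+Y_n$, and let
$\underline Y_t:=\min_{s\le t}Y_s$. The minimum is attained in $(t-n,t]$, so tameness gives
$0\le Y_t-\underline Y_t\le L+K$. Over $[0,n]$ the function $\underline Y$ decreases by exactly
$|Y_n|$. Hence $\{0,\dots,n\}$ splits into at most $|y|/K+1$ runs, on each of which
$\osc Y\le L+2K$. Sum \eqref{eq:upper} over the possible runs, allowing a jump of $f$ between
consecutive ones. This gives $w(y)\le e^{3\kappa(|y|/K+1)}$, which again suffices.

\section*{REM universality above the threshold}

We now prove Theorem~\ref{thm:above} by computing the Laplace functional of the narrow cycles.

First, with probability tending to one every cycle is tame. Otherwise $\Gamma$ contains a path
over an arc $J$ with $Y_J>L+K$, and we take a shortest one. Its proper initial sums lie in
$(0,L+K]$, and its last step is at most $C+\kappa$. So its oscillation is at most $L+3K$. An arc
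is a union of at most two intervals. By \eqref{eq:tilt} and \eqref{eq:upper}, the mean number of
such paths is at most
\[
n^2\,We^{-L-K}(2e^\kappa)^2\to0 .
\]
Let $\mathbf H_n^\circ$ be the part of $\mathbf H_n$ coming from narrow cycles. By
\eqref{eq:kernel}, the two processes agree on any given compact set with probability tending to
one.

Fix a continuous $\phi\ge0$ with compact support in $\R$. Consider the narrow configurations
with $X_n\in\operatorname{supp}\phi$. They satisfy $|Y_n|\le5\kappa$, and $Y_J\le L-K$ for every
arc. Let $\sigma,\tau$ be two of them, possibly equal, that agree on a set $U$ with
$r(U)=r\ge1$. The increments of $Y(\tau)$ over $U^c$ then sum to at least $-5\kappa-r(L-K)$.
Also, $U^c$ is a union of at most $r+1$ intervals. We sum \eqref{eq:share} over $\tau$ and $U$,
using \eqref{eq:tilt} and \eqref{eq:upper} on these intervals. The probability that adding
$\pi_\sigma$ creates another narrow cycle in $\operatorname{supp}\phi$ is at most
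\[
\delta_n:=\sum_{r\ge1}n^{2r}\,W^{-r}e^{5\kappa+r(L-K)}(2e^\kappa)^{r+1}\to0 .
\]
Put $\Phi_n(t):=\EG e^{-t\langle\phi,\mathbf H_n^\circ\rangle}$. By \eqref{eq:mecke}, uniformly in
$t\in[0,1]$,
\[
-\Phi_n'(t)=\bigl(\Phi_n(t)+O(\delta_n)\bigr)\int\phi\,e^{-t\phi}\,d\mathbf K_n^\circ .
\]
Integrating and using \eqref{eq:kernel}, we obtain
\[
\Phi_n(1)\to\exp\Bigl\{-\int(1-e^{-\phi})\,d\mathcal D_{\la}\Bigr\}.
\]
By \eqref{eq:tails}, no point escapes to $+\infty$. This proves the Poisson convergence.

For the Gibbs weights we truncate as in \cite{CF2}. If $\beta>\la$, then \eqref{eq:tails} gives
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\int_{-\infty}^{-M}e^{\beta x}\,\mathbf K_n(dx)=0 .
\]
Hence the ranked sequence $(e^{\beta X_n(\pi)})_\pi$ converges in distribution, in $\ell^1$, to
the ranked points of a Poisson process on $(0,\infty)$ with intensity proportional to
$u^{-1-\la/\beta}du$. These points, divided by their sum, have law $\mathrm{PD}(\la/\beta,0)$
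\cite[Proposition~10]{PY}. This completes the proof of Theorem~\ref{thm:above}.

\section*{Free energy}

In this section we assume only $L\ge\ell^{10}$. We prove Theorem~\ref{thm:free}, together with
a rough bound on the ground state that is needed below the threshold.

For a probability measure $\chi$ on configurations, let $V$ be the sum of
$\chi(\sigma)/Q(\sigma)$ over the labels $\sigma$ of all cycles. Then $\EG V=1$. By
\eqref{eq:mecke} and \eqref{eq:share},
\begin{equation}\label{eq:var}
\var V=\sum_\sigma\chi(\sigma)\sum_{U\ne\emptyset}W^{-r(U)}\,
\frac{\chi(\tau:\tau_U=\sigma_U)}{q(\sigma_U)} .
\end{equation}

Cut $(0,n]$ into intervals with lengths in $[N,2N]$, where now
$N:=\lceil\min(L,n^{1/3})^2/\ell^4\rceil$. On each of them, condition $\nu$ on the event that the
walk started at $0$ stays in $[-L/10,L/10]$ and ends in $[-3\kappa,-\kappa]$. By
\eqref{eq:steer}, this event has probability at least $e^{-\kappa/2}$. Let $\chi$ be the product
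of the conditioned measures.

The ratio in \eqref{eq:var} is at most $e^{S_U}$, times $e^{\kappa/2}$ for each interval meeting
$U$. Within an arc of $U$, each complete interval contributes at most $e^{-\kappa/2}$. There are
at most two incomplete pieces, and each contributes at most $e^{L/5+\kappa/2}$. So the ratio is
at most $e^{r(U)L/2}$ when $r(U)\ge1$, and at most $e^{-\kappa/2}$ when $U$ is the whole ring.
Thus
\[
\var V\le e^{-\kappa/2}+\sum_{r\ge1}(n^2e^{-L/2})^r\to0 .
\]
With probability tending to one, a cycle therefore exists and
\begin{equation}\label{eq:ground}
\max_\pi S_n(\pi)\ge-3\kappa n/N .
\end{equation}
The right side is $o(n)$. It is $o(n/L)$ when $L\le n^{1/3}$.

Since $\EG Z_n(\beta)=e^{nc+M_n(\beta)}$, Markov's inequality bounds the free energy by
$c+G(\beta)$. For $\beta\ge\la$, the inequality $Z_n(\beta)\le Z_n(\la)^{\beta/\la}$ improves this
to $\beta\tilde a$. The matching lower bound follows from \eqref{eq:tilt} and \eqref{eq:ground}.

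For $\beta<\la$, define $\nu^\beta$ and $S^\beta$ with $\beta$ in place of $\la$. Under the joint
law of $h$ and $\nu^\beta$, the steps are i.i.d.\ and bounded above, with mean
$\beta G'(\beta)-G(\beta)-c<0$. By Chernoff's bound, the event that $S_n^\beta\le-\ell$ and
$S_J^\beta\le L/2$ for all arcs has $\nu^\beta$-probability at least $1/2$, for a set of $h$ of
probability tending to one. Let $\chi$ be $\nu^\beta$ conditioned on this event. Then
\eqref{eq:var} gives $\var V\to0$ as before, and $Z_n(\beta)\ge\frac12e^{nc+M_n(\beta)}V$. This
proves Theorem~\ref{thm:free}.

\section*{Loss of the 1RSB structure below the threshold}

We now assume $\ell^{10}\le L=o(n^{1/3})$. Let $\mathcal N_n(x)$ be the number of cycles with
energy within $x$ of the maximum, and put $x_0:=4a_2+1$. We will show that, for all fixed
integers $M,M'$,
\begin{equation}\label{eq:goal}
\PG\bigl(\mathcal N_n(x_0)\le M,\ \mathcal N_n((M+1)x_0)\le M'\bigr)\to0 .
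\end{equation}
This implies Theorem~\ref{thm:below}. Indeed, if $\max_\pi G_n(\pi)\ge\eps$, then
$\mathcal N_n(x)\le e^{\beta x}/\eps$ for every $x$. Likewise, convergence of $\mathbf H_n$ to a
process with a finite largest point would make every $\mathcal N_n(x)$ tight.

The proof relabels the edges of an isolated ground state in many ways, each of which leaves it
among a bounded number of highest cycles.

\emph{An isoperimetric inequality.} Let $\mathcal E\subset\{0,1\}^d$ meet every monotone chain in
at most $w\ge1$ points, where $d\ge100w^2$. Let $\mathcal E^+$ consist of $\mathcal E$ and its
neighbours. We claim that
\begin{equation}\label{eq:iso}
|\mathcal E^+|\ge\Bigl(1+\frac1{2w}\Bigr)|\mathcal E| .
\end{equation}
We use Lubell's averaging \cite{Lubell}. For a uniform maximal chain $(v_0,\dots,v_d)$, the size
of any subset of the cube is the expected sum of $\binom dj$ over the $v_j$ in that subset.
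Suppose a chain meets $\mathcal E$, and choose $v_j\in\mathcal E$ with $\binom dj$ maximal. Move
along the chain in the direction of level $d/2$, and past it if necessary, until the first point
$v_{j'}\notin\mathcal E$. This takes at most $w$ steps. Either $j'$ is closer to $d/2$ than $j$,
or $|j'-d/2|\le w$. In both cases $\binom d{j'}\ge\frac12\binom dj$. Now
$v_{j'}\in\mathcal E^+\setminus\mathcal E$, while the points of $\mathcal E$ on the chain have total
weight at most $w\binom dj$. Averaging gives \eqref{eq:iso}.

\emph{The ground state is confined.} Let $b:=\lceil DL^2\rceil$, with $D$ a large constant. Cut
$(0,n]$ into $k:=\lfloor n/2b\rfloor$ \emph{cells} of $2b$ sites and a remainder. By assumption
$k/L\to\infty$. In each cell, pair the first half with the second. Swaps and classes now refer to
these families. Call a cell \emph{usable} for a class if its family is rich and some member of the
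class has $S_{\mathrm{cell}}\ge-2L$. Every member then has $S_{\mathrm{cell}}\ge-3L$. Call $\sigma$
\emph{good} if $S_J\le2L$ for all arcs and its class has at least $k/3$ usable cells.

With probability tending to one, every ground state is good. Indeed, by \eqref{eq:tilt} the mean
number of paths over arcs with $S_J>2L$ is at most $n^2We^{-2L}\to0$. The mean number of paths over
a cell, with $S_{\mathrm{cell}}\ge-2L$ and a family that is not rich, is at most
$nWe^{2L-\eta b}\to0$. Suppose that no such paths exist and that \eqref{eq:ground} holds. If a
ground state has $j$ cells with $S_{\mathrm{cell}}\ge-2L$, then
\[
-o(kL)\le S_n\le2L(j+1)-2L(k-j).
\]
Hence $j\ge k/3$, and all these cells are usable.

\emph{Relabelling.} Fix $\Gamma$ and the vertices of the added cycle $\pi_\sigma$. Let $\mathcal A$
be the set of good $\sigma$ for which $\pi_\sigma$ is a ground state of $\Gamma+\pi_\sigma$ and this
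graph satisfies the two inequalities in \eqref{eq:goal}. Let $\mathcal B$ be the set of all $\sigma$
for which at most $M'':=2^{M'}+M$ cycles of $\Gamma+\pi_\sigma$ have energy at least
$H_n(h,\sigma)$. Put $k':=\lfloor\min(k/3,L^{3/2})\rfloor$. We claim that
\begin{equation}\label{eq:expand}
Q(\mathcal B)\ge(1+\eta/L)^{k'}Q(\mathcal A).
\end{equation}

It is enough to work in one class, where $Q$ is constant. Let $\mathcal A_0$ be the part of
$\mathcal A$ in this class, which we may assume nonempty. For $1\le j\le k'$, let $\mathcal A_j$
consist of the configurations obtained from $\mathcal A_{j-1}$ by at most one swap in the $j$th
usable cell. On that cell, an element of $\mathcal A_{j-1}$ agrees with a good configuration. Its
sum $S$ over the first half of the cell therefore lies in $[-5L,2L]$.

Fix all spins except those of the discordant pairs in the cell. The orientations of these pairs
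form a cube of dimension $d\ge\eta_0b$. Turning $(-,+)$ into $(+,-)$ raises the sum over the first
half by at least $2\la a_1$. So each such section of $\mathcal A_{j-1}$ meets a chain in at most
$w=CL$ points, with $C$ independent of $D$. For $D$ large, \eqref{eq:iso} applies to every section
and gives $|\mathcal A_j|\ge(1+\eta/L)|\mathcal A_{j-1}|$.

To prove \eqref{eq:expand}, it remains to check that $\mathcal A_{k'}\subset\mathcal B$. Let
$\sigma'\in\mathcal A_{k'}$ come from $\sigma\in\mathcal A_0$. An arc separates the two sites of at
most two swapped pairs. Hence the energies of $\sigma$ and $\sigma'$ over any arc, including the
whole ring, differ by at most $4a_2+O(k'/b)\le x_0$.

A \emph{detour} is a path of $\Gamma$ over a proper arc that joins the corresponding vertices of
the added cycle. Its \emph{cost} is the energy of the added cycle over that arc minus its own
energy. A cycle containing a new edge is obtained from the added cycle by detours over disjoint
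arcs, and their costs add. For the labels $\sigma$, all costs are nonnegative. At most $M$ of them
are at most $x_0$, and at most $M'$ are at most $(M+1)x_0$. For the labels $\sigma'$, at most $M$
costs are therefore negative, and each of these is at least $-x_0$.

A set of detours with nonpositive total cost for $\sigma'$ can thus use only detours of cost at
most $Mx_0$. These had cost at most $(M+1)x_0$ for $\sigma$, so there are at most $2^{M'}$ such
sets. In addition, at most $M$ cycles of $\Gamma$ itself have energy at least
$H_n(h,\sigma')\ge H_n(h,\sigma)-x_0$. Hence $\sigma'\in\mathcal B$, and \eqref{eq:expand} follows.

Finally, we average \eqref{eq:expand} and use \eqref{eq:mecke} on both sides. The mean of
$Q(\mathcal B)$ is the mean number of cycles that have at most $M''$ cycles at or above their
energy. In any graph there are at most $M''$ of these. The mean of $Q(\mathcal A)$ is at least the
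probability that the event in \eqref{eq:goal} occurs with a good ground state. The probability in
\eqref{eq:goal} is thus at most
\[
M''(1+\eta/L)^{-k'}+o(1),
\]
which tends to zero because $k'/L\to\infty$. This completes the proof of Theorem~\ref{thm:below}.

\section*{Conclusion}

Under \eqref{eq:ass}, the Poisson and Poisson--Dirichlet limits of \cite{CF2} survive thinning by
sparse random transfer matrices when $\log W\ge n^{1/3}(\log n)^9$. They fail when
$(\log n)^{10}\le\log W=o(n^{1/3})$, although the free energy still freezes at $\la$. Two questions
remain open here. We do not treat the window between $n^{1/3}$ and $n^{1/3}(\log n)^9$, where we
expect the logarithms to be removable. Our lower bound also uses the independence of the matrix
entries, and we do not know whether specially designed matrices of smaller size can produce REM
extremes with exponentially many levels.

\end{document}
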